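# An Order-Optimal Occupancy Condition for the Stability of Beaconless IEEE 802.15.4 Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Ladwa, Bhattacharya and Kumar model a beaconless IEEE 802.15.4 tree network as a Markov chain. They prove it stable when the queue non-empty probabilities $q_i$ of its $N$ nodes sum to less than one, so that $\max_i q_i<1/N$ suffices. We determine how far this can be improved, taking $q_i$ to be a time-averaged probability and allowing any symmetric carrier sense graph. The correct order is $N^{-1/2}$. The network is stable whenever $(\max_i q_i)\sum_i q_i$ is below a constant of the protocol. Conversely, we construct transient networks in which every $q_i$ is $O(N^{-1/2})$. They use the default backoff and retry parameters, 208-symbol transmissions, error-free links and equal Poisson source rates. The construction also shows that no condition $\sum_i q_i^p<\varepsilon$ with $p>1$ implies stability.

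## I. Introduction

Multi-hop sensor networks based on IEEE 802.15.4 are usually analysed through fixed point equations, which presuppose a steady state. To check this premise, Srivastava et al. [1, Theorem 1] proved that the underlying discrete time Markov chain (DTMC) is positive recurrent if

$$\sum_{i=1}^N q_i<1, \tag{1}$$

where the *occupancy* $q_i$ is the long-run probability that queue $i$ is non-empty.

A large network violates (1) even when each queue is rarely used. One would prefer a per-node condition, such as $q_i<0.01$ for every $i$. This looks plausible, since routing is feed-forward and the retry limits remove every head-of-the-line (HOL) packet in bounded time. We show that no per-node threshold works for all network sizes, and we find the order of the best threshold for $N$ nodes.

**Table I. Related stability results.**

| Authors | Scenario | Result |
|---|---|---|
| Bramson [2] | Multiclass FIFO queues, re-entrant routes | Instability at arbitrarily small loads |
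| Borst et al. [3] | Parallel queues, coupled service rates | Stability conditions from bounds on the service rates |
| Aziz et al. [4] | CSMA line, saturated source | Four hops are unstable |
| Ghaderi et al. [5] | CSMA with queue-dependent activation | Aggressive rules can be unstable at high load |
| Bhattacharya–Kumar [6] | 802.15.4 tree, no hidden nodes | Approximate inner bound on the throughput region |
| Srivastava et al. [1] | 802.15.4 tree, hidden nodes | Condition (1) |

### Contributions and Comparison with Related Work

Theorem 1 generalizes (1), and implies that a small value of $(\max_i q_i)\sum_i q_i$ suffices for stability. Theorem 2 constructs unstable networks matching this bound up to a constant factor. Their carrier sense graphs are symmetric but are not required to be geometric. We know of no earlier improvement of (1), nor of an earlier limit on such improvements.

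The closest example is Bramson's [2], which relies on customers revisiting queues with class-dependent service times. Here each packet visits a node at most once, and all feedback passes through the radio channel. In our network many identical relays compete. A backlogged relay suppresses the input of the others and keeps its own. Its occupancy is small because the identity of this relay is random.

Section II states the model, Section III the sufficient condition, and Section IV the construction. The proofs are collected in the Appendix.

## II. The DTMC Model of Unslotted CSMA/CA

Time is counted in symbols, and slot $u$ is $[u,u+1)$. We use the DTMC and modeling simplifications of [1], made explicit as follows.

**(M1)** The $N$ nodes have infinite FIFO buffers and route along a tree to a base station (BS), which sends no data. Two nodes are *neighbours* if they sense each other. This relation is symmetric and includes the tree edges.

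**(M2)** At each time $n\ge1$, node $i$ generates an independent Poisson($\lambda_i$) number of packets. A node with $\lambda_i=0$ is a *relay*.

**(M3)** A backoff with window $W$ is uniform on $\{0,20,\dots,20(W-1)\}$. It is followed by an 8-symbol clear channel assessment (CCA). A CCA begun at $u$ fails exactly when a neighbour transmits in slot $u$. Successive windows are $8,16,32,32,32$, and a fifth consecutive failure discards the packet.

**(M4)** A successful CCA begun at $u$ leads to a transmission in $[u+20,u+20+T)$. The fixed period $T\ge34$ includes the acknowledgement and counts as activity of the sender. The transmission fails if the receiver, or another of its neighbours, transmits during it. Otherwise it fails independently with the link's error probability. A fourth failed transmission discards the packet. After a transmission or discard, a non-empty node immediately starts a backoff with window 8.

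Thus every HOL service lasts between

$$d=40\quad\text{and}\quad D=4(2352+T)$$

slots. Put $\kappa=D/d$.

The network starts empty. By [1, Proposition 1], the communicating class of the empty state is closed and aperiodic. The network is *stable* if this class is positive recurrent. With $X_i(n)$ the number of packets at node $i$, define

$$q_i=\limsup_{t\to\infty}\frac1t\sum_{n=1}^t\Pr[X_i(n)>0].$$

This equals the limit $\lim_n\Pr[X_i(n)>0]$ used in [1] whenever that limit exists. We average because aperiodicity alone does not guarantee the limit for an unstable chain.

## III. A Sufficient Condition for Stability

It is enough to monitor a set of nodes that cuts the tree into lightly loaded pieces.

**Theorem 1.** *Let $0<\rho<1$. Let $\mathcal M$ be a set of nodes such that, when $\mathcal M$ and the BS are deleted from the routing tree, every component generates packets at total rate less than $\rho/D$. Let $\mathcal M'$ consist of the nodes of $\mathcal M$ whose parent lies in a component. The network is stable if*

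$$\sum_{i\in\mathcal M}q_i+\frac{\kappa}{1-\rho}\sum_{i\in\mathcal M'}q_i<1. \tag{2}$$

**Corollary 1.** *The network is stable if*

$$\Big(\max_i q_i\Big)\sum_i q_i<\frac1{2\kappa(2\kappa+1)}.$$

Both statements are proved in Appendix A.

**Remarks.**

1. Taking $\mathcal M$ to be all nodes recovers (1).
2. Suppose each source $j$ delivers packets to the BS at long-run mean rate at least $p\lambda_j$. If $\Lambda_i$ is the total rate of the subtree of $i$, then $q_i\ge pd\Lambda_i$. Hence $\max_iq_i<p/\kappa$ implies stability, by taking $\mathcal M=\emptyset$. An unstable network with very small occupancies must therefore discard most packets of some source.

## IV. An Unstable Network with Small Occupancies

From now on $T=208$, corresponding to a 174-symbol frame and a 34-symbol acknowledgement wait. Then $D=10240$ and $\kappa=256$.

### A. Main Result

**Theorem 2.** *There is a constant $C$ with the following property. For all sufficiently large integers $m$, and all integers $K$ with $(\ln m)^2\le K\le m$, some network satisfying (M1)–(M4) has:*

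1. *at most $CKm$ nodes, error-free links, and equal rates at all sources;*
2. *$q_i\le4/K$ at every node, and $q_i\le1/m$ at all but at most $K$ nodes;*
3. *a transient DTMC.*

**Corollary 2.** *Let $q^*(N)$ be the infimum of $\max_iq_i$ over unstable networks with at most $N$ nodes. For a constant $C'$ and all large $N$,*

$$\frac1{513\sqrt N}\le q^*(N)\le\frac{C'}{\sqrt N}.$$

*Moreover, for every $p>1$ and $\varepsilon>0$, some unstable network has $\sum_iq_i^p<\varepsilon$.*

Both statements are proved in Appendix E.

### B. The Construction

Constants $\nu>0$ and $\mu\ge1/40$ will be fixed in Proposition 2, independently of $m$ and $K$. Every source has rate $\lambda$, where

$$\lambda=\frac1{4Dm},\qquad g=\Big\lfloor\frac{\ln m}{25D\mu}\Big\rfloor,\qquad w=201D,\qquad n_0=\lceil400D\ln m\rceil.$$

Round $K$ down to a multiple of $g^2$, losing at most a factor of two. Index $K$ *stages* by $\mathbb Z_g\times\mathbb Z_g\times\mathbb Z_{K/g^2}$. A *row* consists of $g$ stages differing only in the first coordinate, and a *column* of $g$ stages differing only in the second. Rows and columns are called *groups*. If $j\ne k$, some group contains $j$ but not $k$.

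The only neighbour relations are the tree edges and those listed below.

**Reservoirs and feeders.** Stage $k$ has a relay $R_k$, its *reservoir*, which is a child of the BS. Its children are $\lceil\mu/\lambda\rceil$ sources called *feeders*. The reservoir and its feeders form a clique.

**Masks.** Split the feeders of every stage, in the same way, into $K$ classes of nearly equal size. For each class add $\lceil\nu/\lambda\rceil$ sources called *masks*. They are children of the BS and neighbours of the feeders of that class in all stages.

**Background.** Add $\lceil\ln m\rceil/\lambda$ further sources as children of the BS.

**Bundles.** A *line* is a source followed by a path of relays leading to the BS. It consists of a *front*, containing designated *gates*, followed by *outputs*. Each group $G$ has the four bundles of disjoint lines in Table II. Every gate of a bundle is a neighbour of all that bundle's *drivers*. In addition, every output of $J_G$ is a neighbour of every feeder of the stages in $G$.

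**Table II. The bundles of group $G$.**

| Bundle | Lines | Front of each line | Outputs per line | Drivers |
|---|---|---|---|---|
| $P_G$ | $n_0$ | Source, then $w\lceil\sqrt m\rceil$ relays, every $w$-th a gate | $m$ | $R_k$ for $k\in G$ |
| $Q_G$ | $n_0$ | Source, one gate | $m$ | Outputs of $P_G$ |
| $U_G$ | $n_0$ | Source, one gate | $m$ | Outputs of $Q_{G'}$, for all other groups $G'$ of the same kind (row or column) |
| $J_G$ | $1/\lambda$ | Source, one gate | $\lceil\ln m\rceil$ | Outputs of $U_G$ |

Call $P_G,Q_G,U_G$ the *long* bundles. There are $2K/g$ groups and each bundle has $O(m\ln m)$ nodes. The whole network therefore has $O(Km)$ nodes.

### C. Two Properties of the Network

Active drivers shut a bundle off. A backlog at $R_k$ thus switches $P_G$ off and $Q_G$ on for $G\ni k$. For every other group $G'$, it switches $U_{G'}$ off and $J_{G'}$ on, which blocks the feeders there.

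To state this precisely, give every node, at every time in $\mathbb Z$, an arrival count and an independent uniform draw from $\{0,\dots,31\}$. A backoff starting then uses the draw modulo $W$. Only arrivals at positive times enter the network. A sequence is *stationary* if it is a fixed function of the time shifts of these variables. Such a sequence is ergodic, also along multiples of any fixed integer.

Put $h=m^2$ and $H=5h$. In both propositions $m$ is large, and the initial state is arbitrary except that only reservoirs may be non-empty.

**Proposition 1.** *There is a stationary classification of times as good or bad, with $\Pr[t\text{ bad}]\le m^{-10}$, such that the following hold at every good $t>H$.*

*(a) If $R_k$ is non-empty throughout $[t-H,t]$, no feeder of another stage transmits in $[t-h,t]$.*

*(b) If all reservoirs other than $R_k$ are empty throughout $[t-H,t]$, no output of $J_G$ with $G\ni k$ transmits in $[t-h,t]$.*

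*(c) Some background source transmits in every slot of $[t-h,t]$.*

**Proposition 2.** *The constants $\nu,\mu$ and a constant $L$ can be chosen so that, for each $k$, there is a stationary sequence $\zeta(t)$ with $|\zeta(t)|\le L$, $\mathbb E\zeta(t)\ge5\cdot10^{-5}L$, and the following property. If $t>H$ is good, and throughout $[t-H,t]$ the reservoir $R_k$ is non-empty while the others are empty, then*

$$X_{R_k}(t)-X_{R_k}(t-L)\ge\zeta(t).$$

These are proved in Appendices B–D. The masks serve Proposition 2: they make repeated attempts by a feeder packet negligible, so that the drift can be bounded by hand.

**Discussion.** Theorem 2 concerns occupancy probabilities, as does (1). On a given sample path, one relay may stay non-empty forever. The occupancies are those of the DTMC, and we make no claim about their fixed point estimates. The constant $C$ is enormous, so the example limits what can be proved for all networks without predicting instability in ordinary deployments.

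## V. Conclusion

Over arbitrary symmetric carrier sense graphs, the best per-node occupancy threshold for stability has order $N^{-1/2}$. Among conditions on $\sum_iq_i^p$, the exponent $p=1$ in (1) cannot be raised. We leave open whether a constant threshold holds for unit disk graphs, or for occupancies measured along each sample path.

## Appendix

### A. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* For a counting process $A$, put

$$V[A,r](n)=\max_{0\le s\le n}\big(A(s,n]-r(n-s)\big).$$

We first prove a backlog bound of the kind familiar from network calculus [7]. For a node $v$ in a component, consider its subtree within that component. Let $N_v$ be its size, $X^{(v)}$ its total content, and $A_v$ the count of packets generated in it or entering it from $\mathcal M$. Write $V_v=V[A_v,1/D]$. We claim that

$$X^{(v)}(n)\le V_v(n)+N_v. \tag{3}$$

Induct from the leaves. Let $s\le n$ be the last time at which $v$ is empty. It completes at least $(n-s)/D-1$ services by time $n$. Summing over its children $c$ in the component,

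$$X^{(v)}(n)\le\sum_cV_c(s)+N_v+A_v(s,n]-(n-s)/D.$$

Choosing the earliest of the maximizing times for the $V_c(s)$ shows that $\sum_cV_c(s)\le V_v(s)$. This proves (3).

Split a component's input into generated packets $E$ and packets $F$ received from $\mathcal M'$. Then

$$V[E+F,1/D]\le V[E,\rho/D]+V[F,(1-\rho)/D].$$

The first term is a reflected random walk with negative drift, so it is tight. By summing increments, the second is positive at no more than $DF(0,t]/(1-\rho)$ times up to $t$. Each packet counted by $F$ used at least $d$ slots of service in $\mathcal M'$.

By (2), the event that $\mathcal M$ is empty and all the second terms vanish has time-averaged probability with positive lower limit. By (3) and tightness, so does some finite set of states. Hence the chain is positive recurrent. ∎

*Corollary 1.* Let $s\le t$ be the last time node $i$ is empty. It has served all packets generated by time $s$ and has been busy since. The strong law therefore gives $q_i\ge\min(1,d\lambda_i)$. The hypothesis forces $q_i<1$, so $\lambda_i\le q_i/d$.

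Working from the leaves, put $a_i=\lambda_i+\sum a_c$, summing over children $c\notin\mathcal M$. Place $i$ in $\mathcal M$ if $a_i\ge1/(2D)$. Every component then has rate below $1/(2D)$. Distinct nodes of $\mathcal M$ account for disjoint sets of sources, so

$$|\mathcal M|\le2D\sum_i\lambda_i\le2\kappa\sum_iq_i.$$

With $\rho=1/2$, the left side of (2) is at most $(1+2\kappa)|\mathcal M|\max_iq_i<1$. ∎

### B. Good Times

Regard each feeder, mask and background source as a line with one node. Every line has at most $2m$ nodes. For the first $\ell$ nodes of a line, define the stationary *workload* [8]

$$V(u)=\max_{s\le u}\big(\ell D\,A[s,u]-(u-s)\big),$$

where $A$ counts arrivals at its source. The segment is *clear* when $V(u)=0$. A clear segment is empty, since each packet needs at most $\ell D$ slots of service in it. We have $\Pr[V(u)>0]=\lambda\ell D\le1/2$, and hence

$$\Pr[\text{clear throughout }[u,u+x]]\ge1-\lambda(\ell D+x). \tag{4}$$

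An arrival at time $a$ to a line with $\ell$ nodes is *lone* if the line is clear at $a-1$ and receives no other arrival in $[a,a+\ell D]$. A lone arrival occurs at a given time with probability at least $\lambda/4$.

A packet *moves freely* if it meets no failed CCA and no collision, except possibly at the BS. A lone packet of $J_G$ *covers* slot $u$ if, moving freely, it would be making its first transmission from some output in that slot. Use the same definition for the background, treating its sources as outputs.

For one line, the covering events for different arrival times or outputs are disjoint. Its first $i$ outputs therefore cover a given slot with probability at least $iT\lambda/4$. Independence across lines gives

$$\Pr[\text{the first }i\text{ outputs of the lines of }J_G\text{ do not cover }u]\le e^{-52i}. \tag{5}$$

Only packets arriving in $[u-(i+2)D,u]$ can cover $u$ in this way.

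Put $\ell_0=w(100D+1)$ and $I=[t-H,t]$. Call $t$ *good* if the following hold for all lines, bundles, groups and stages.

- **(G1)** No workload has a run of more than $\ell Dm^{1/4}$ positive values meeting $I$.
- **(G2)** Every subinterval of $I$ of length $m$ contains a lone arrival to each long bundle.
- **(G3)** For a long bundle with $f$ front nodes per line, every subinterval of length $h$ contains a lone arrival time $s$ such that the fronts of all lines it drives are clear throughout $[s,s+(f+1)D]$.
- **(G4)** Every slot of $I$ is covered by each $J_G$, and by the background.
- **(G5)** Every subinterval of length $h$ contains a time $s$ such that the feeders of $G$ are clear throughout $[s,s+3D]$, and packets of $J_G$ arriving from $s$ onwards cover all of $[s+3D,s+m]$.
- **(G6)** Every subinterval of length $\sqrt m$ contains an interval of length $\ell_0$ throughout which the feeders of stage $k$ are clear.
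- **(G7)** The two bundles $P_G$ with $G\ni k$ together receive at most 100 arrivals in any interval of length $m^{4/5}$ meeting $I$.

**Lemma 1.** *For large $m$, $\Pr[t\text{ bad}]\le m^{-10}$.*

*Proof.* A Poisson Chernoff bound, summed over the possible starts of a run, bounds the failure probability of (G1) by $e^{-\Omega(m^{1/4})}$.

Conditions (G2), (G4) and (G7) have $O(m^3)$ instances. A long line has at most one lone arrival in an interval of length $m$, and has one with probability at least $1/(16D)$. So an instance of (G2) fails with probability at most $m^{-25}$. For (G4), the bound is $m^{-52}$, by (5) and the same calculation for the background. For (G7), it is $O(m^{-1/5}\ln m)^{101}=O(m^{-20})$.

For the remaining conditions, truncate each workload to arrivals in the preceding $\ell Dm^{1/4}$ slots. This changes nothing in $I$ on (G1), and it makes sufficiently separated trials independent.

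For (G3), a trial takes the first lone arrival in an interval of length $m$ and tests the driven fronts. For $P_G$ we have $f=O(\sqrt m)$ and $n_0$ driven lines. For $Q_G$ and $U_G$ we have $f=2$ and $O(m)$ driven lines. By (4), the success probability is bounded below by a positive constant.

For (G5), the feeders are clear with probability at least $e^{-5D\mu g}\ge m^{-1/5}$. Independently, by (5), coverage fails with probability at most $D\sum_{i\ge1}e^{-52i}+m^{-51}<1/2$.

In both cases, spacing the trials $m^{3/2}$ apart gives $\Omega(\sqrt m)$ independent trials. For (G6), spacing them $m^{1/3}$ apart gives $\Omega(m^{1/6})$ independent trials, each of constant success probability by (4). All three failure probabilities are smaller than any power of $1/m$. A union bound finishes the proof. ∎

### C. Proof of Proposition 1

Fix a good $t>H$ and $s\in[t-H,t]$. We repeatedly use the following fact.

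> **(F)** A backlogged node whose CCAs succeed is silent for at most $140+20=160<T$ slots between transmissions. The same bound holds between successive transmissions of a freely moving packet.

**Lemma 2.** *If $R_k$ is non-empty throughout $[s,t]$ and $G\ni k$, the outputs of $P_G$ are empty throughout $[s+h,t]$.*

*Proof.* By (G1), each line is empty at some time in $[s,s+h]$. It suffices to show that a packet arriving at $a\ge s$ reaches no output by $t$. It makes fewer than $\sqrt m$ hops by time $a+\sqrt m$, so assume $a+\sqrt m\le t$. Take an interval $I_0\subset[a,a+\sqrt m]$ as in (G6).

During $I_0$, the only neighbours of $R_k$ that can transmit are the gates of its two $P$-bundles. By (G1), packets in their fronts arrived within the preceding $O(m^{3/4})$ slots. By (G7), at most 100 packets visit these fronts during $I_0$.

In the first $w=201D$ slots of $I_0$, each packet visits at most one gate and is served there for at most $D$ slots. Hence all these gates are empty during some stretch of $D$ slots. The reservoir transmits within $8+620+20$ slots of the start of this stretch, and (F) applies for as long as the gates stay empty. The first subsequent reception at a gate would overlap a transmission of $R_k$, which is impossible. So the gates stay empty for the rest of $I_0$.

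Our packet, if still present, has a gate at most $w$ hops ahead and spends at most $100D$ slots at each node. It is therefore discarded by the end of $I_0$. ∎

**Lemma 3.** *If no driver of a long bundle transmits in $[s,t]$, the outputs of every bundle it drives are empty throughout $[s+2h,t]$.*

*Proof.* Take $s_0\in[s,s+h]$ from (G3). Suppose $u\le t$ is the first time after $s_0$ at which a driven gate is non-empty. Then $u>s_0+(f+1)D$. Until $u$, all lone packets of the driving bundle that arrive from $s_0$ onwards move freely.

Let $a$ be its last lone arrival in $[s_0,u-T-fD]$. That packet is among the outputs throughout $[a+fD,a+mT]$. By (G2), this interval contains $[u-T,u]$. By (F), the packet spoils the reception ending at $u$, a contradiction.

The driven gates are thus empty from $s_0$ to $t$. By (G1), each driven line is empty at some time in $[s_0,s_0+h]$, and its outputs receive nothing afterwards. ∎

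**Lemma 4.** *If no driver of $J_G$ transmits in $[s,t]$, no feeder of $G$ transmits in $[s+h,t]$.*

*Proof.* Take $s_0\in[s,s+h]$ from (G5). Suppose the first successful CCA after $s_0$ by one of these feeders is at $u\le t$. Then $u>s_0+3D$, and lone packets of $J_G$ arriving from $s_0$ onwards move freely through slot $u$. By (G5) and (G4), one of them transmits from an output in that slot. The CCA therefore fails, a contradiction. ∎

For (a), apply Lemma 2 to $P_G$ and then Lemma 3 to $Q_G$, for both groups $G\ni k$. This empties the outputs of $U_{G'}$ for every $G'\not\ni k$. Lemma 4 then silences all feeders outside stage $k$. The total delay is $4h$.

For (b), apply Lemma 3 to every $P_{G'}$ with $G'\not\ni k$. This silences all drivers of $U_G$ for $G\ni k$. Applying Lemma 3 to $U_G$ empties the outputs of $J_G$. Again the delay is $4h$.

Part (c) follows from (G4), since lone background packets always move freely. ∎

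### D. Proof of Proposition 2

First consider a *single-shot system*. A saturated node $R$ follows (M3)–(M4), and all its transmissions fail. An independent Poisson($1/40$) number of *attempts* occurs in each slot. An attempt is one CCA followed, if successful, by one transmission to $R$. All parties hear each other. We use the cycle decomposition of Kleinrock and Tobagi [9].

**Lemma 5.** *From any initial condition, almost surely, the number of receptions at $R$ minus the number of its departures, divided by time, has lower limit greater than $8\cdot10^{-5}$.*

*Proof.* The rate bounds below follow from the stated conditional means by the martingale strong law.

*Departures.* Including their CCAs, the five backoff stages have means $78,158,318,318,318$. Each service contains either all five stages, whose means sum to 1190, or four first stages with turnarounds and transmissions, whose means sum to $4(78+12+208)=1192$. The departure rate is therefore at most $1/1190$.

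*Transmissions of $R$.* Condition on the past when $R$ starts a backoff. Until its CCA, the channel evolves without it. In this channel without $R$, let $u$ be the first candidate CCA time in some idle period. For $u+20j$ to lie in the same period, there must be no attempt in $[u,u+20(j-1)]$. The period thus contains on average at most

$$1+\sum_{j\ge1}e^{-(j-1)/2}<4$$

candidate times. For $W=8,16,32$, the candidates span $140,300,620$ slots and meet at most $1,2,3$ idle periods. Each CCA consequently fails with conditional probability at least $1/2$. The mean time between transmissions of $R$ is then at least

$$220+78+\frac{158}2+318\Big(\frac14+\frac18+\frac1{16}\Big)>516.$$

*Receptions.* A cycle is an idle period followed by a busy period. Its first CCA occurs after less than 40 slots on average, and the cycle ends at most $39+T$ slots later. Cycles therefore occur at rate at least $1/287$, and those in which $R$ does not transmit at rate at least $1/287-1/516$.

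Whether $R$ transmits in a cycle depends on that cycle's attempts only through the time of the first. Given this time, the first attempt is alone in its 20-slot collision window with probability at least $e^{-1/2}>0.6$. The net rate is at least

$$0.6\Big(\frac1{287}-\frac1{516}\Big)-\frac1{1190}>8\cdot10^{-5}.\qquad∎$$

An initial condition consists of the protocol state of $R$ and the transmissions already committed, with their collision status. Only finitely many differ in their effect. By Fatou's lemma, we can fix $L$ so that the minimum, over initial conditions, of the net gain in $L$ slots has mean at least $8\cdot10^{-5}L$.

**Thinning by the masks.** The *free pattern* of a mask class is the set of transmissions it would make if each packet were served on arrival, passed every CCA, and were transmitted four times. A slot outside this pattern is *open*.

A feeder packet served on arrival has five tentative CCA times $t_1<\dots<t_5$, determined by the feeder's draws. Call it *active* if one is open for its class. The first open one, $\tau$, is its *attempt*.

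If its transmission following $\tau$ fails, it has five further tentative CCA times $u=\tau+20+T+x$, each with $x\ge0$ divisible by 4. Define

$$v(u)=\begin{cases}\tau+19,&x\le16,\\u-20,&x\ge20.\end{cases}$$

The slot $v(u)$ lies outside the feeder's transmission, and a successful mask CCA at $v(u)$ produces a transmission containing slot $u$. Call an active packet *simple* if no $t_i>\tau$ is open and, for each of these five $u$, some mask packet of its class has its first CCA at $v(u)$.

In the limit $m\to\infty$, the packets of a mask class form a Poisson stream of rate $\nu$ with independent draws. In this limit, let $\pi>0$ be the probability that a slot is open, and $p\ge\pi$ the probability that a feeder packet is active. Conditioning on $t_i$ being open does not affect mask packets whose first transmission begins after $t_i$. Each of the at most nine requirements for simplicity is met if a specified Poisson($\nu$) count of such packets is non-zero. Therefore

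$$\Pr[\text{active but not simple}]\le5\pi\cdot9e^{-\nu}\le45e^{-\nu}p. \tag{6}$$

Set $\mu=1/(40p)$.

**Comparison with the network.** Put $I'=[t-L-3D,t]$. Call $t$ *clean* if:

1. all feeders of stage $k$ have workload at most $D$ throughout $I'$, and their arrivals in $I'$ belong to distinct classes;
2. all masks of those classes have workload at most $D$ throughout $I'$;
3. every active packet among those arrivals is simple;
4. the fronts of $P_G$ with $G\ni k$ are clear throughout $I'$.

Conditions 1, 2 and 4 fail with probability $O(1/K)+O(m^{-1/2}\ln m)=o(1)$. By (6), condition 3 fails with probability at most $\frac{45}{40}(L+3D+1)e^{-\nu}+o(1)$. Fix $\nu$ so that the first term is below $10^{-5}$.

Let $Z(t)$ be the minimum net gain, over initial conditions, of the single-shot system on $[t-L,t]$, driven by the attempts just defined and the draws of $R_k$. Packets in distinct classes see independent masks. By Poisson thinning and displacement, the attempt counts on this interval converge in law to independent Poisson($1/40$) variables. They are independent of the draws of $R_k$. Hence $\mathbb EZ(t)\ge(8\cdot10^{-5}-o(1))L$.

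Put $\zeta(t)=Z(t)$ if $t$ is clean, and $\zeta(t)=-L$ otherwise. Then $\mathbb E\zeta(t)\ge5\cdot10^{-5}L$ for large $m$.

Now assume the hypotheses of Proposition 2, with $t$ clean. By Proposition 1, during $I'$ the feeders of other stages and the $J$-outputs adjacent to stage $k$ are silent, and all transmissions of masks and of $R_k$ fail.

Consider a feeder packet present in $[t-L,t]$. By condition 1, it arrived after $t-L-D$, was served at once, and no other feeder packet of its class and stage was present from $D$ slots before its arrival. By condition 2, its masks follow the free pattern from its arrival until it transmits. By condition 3, they block all its CCAs except its attempt, if it has one. By condition 4, $R_k$ hears only its feeders.

The stage therefore evolves as the single-shot system and gains at least $Z(t)$ packets. If $t$ is not clean, the bound $-L$ is trivial. ∎

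### E. Proofs of Theorem 2 and Corollary 2

Put $b(u)=D\cdot\mathbf 1\{u\text{ bad}\}$ and

$$B(n)=\max_{s\le n}\Big(\sum_{u=s}^nb(u)-(n-s)\Big).$$

Since $\mathbb Eb<1$, this stationary workload is finite [8], and $\Pr[B(n)>0]=\mathbb Eb\le Dm^{-10}$. If a sequence satisfies

$$y(u)\le(y(u-1)-1)^++b(u) \tag{7}$$

for $s<u\le n$, then iteration gives

$$y(n)\le\max\Big\{B(n),\ y(s)+\sum_{s<u\le n}(b(u)-1)\Big\}. \tag{8}$$

Let $Y_j$ be $DX_{R_j}$ minus the elapsed service time of the HOL packet. It is positive exactly when $R_j$ is non-empty. While positive, it falls by at least one per slot, apart from a rise of $D$ at each reception. There is at most one reception per slot.

**Large backlogs are reachable.** Allow arrivals only at stage $k$ and the background, and let background packets spoil every transmission of $R_k$. Deliver one packet to $R_k$. Whenever a transmission of $R_k$ ends, at time $e$, let a new feeder packet draw backoff zero, while $R_k$ draws 140 and then 300 slots. The feeder transmits successfully in $[e+20,e+228)$, and $R_k$ next passes a CCA at $e+448$.

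Thus $R_k$ gains four packets for each one it discards. Any finite run of this pattern, followed by $D$ slots without arrivals, has positive probability. So states with all other nodes empty and an arbitrarily large backlog $x$ at $R_k$ are reachable.

**Transience.** Restart the clock in such a state, and let $\sigma$ be the first time $R_k$ is empty. By Proposition 1(a), each $Y_j$ with $j\ne k$ satisfies (7) for $H<u<\sigma$, and $Y_j(H)\le HD$. By (8) and the ergodic theorem, there is an almost surely finite time $n_1$, not depending on the initial state, such that $Y_j(n)\le B(n)$ for $n_1\le n<\sigma$.

Put $\xi(t)=\zeta(t)$ if $B$ vanishes on $[t-H,t]$, which implies that $t$ is good. Otherwise put $\xi(t)=-L$. Then

$$\mathbb E\xi(t)\ge5\cdot10^{-5}L-2L(H+1)Dm^{-10}>0.$$

Proposition 2 gives $X_{R_k}(t)-X_{R_k}(t-L)\ge\xi(t)$ for $n_1+H<t<\sigma$. The partial sums of $\xi(L),\xi(2L),\dots$ tend to infinity. Hence $X_{R_k}(n)\ge x-\Xi$ for all finite $n\le\sigma$, where $\Xi$ is almost surely finite and does not depend on the initial state. For large $x$, we get $\Pr[\sigma=\infty]>0$. The chain is transient.

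**Occupancies.** A node other than a reservoir handles the packets of only one source, so its occupancy is at most $\lambda D=1/(4m)$. The total content of these nodes is tight, being bounded by their stationary workloads.

Start the network empty, and let $Y^{(1)}\ge Y^{(2)}$ be the two largest $Y_j$. Transience and the tightness just noted imply that $Y^{(1)}(n)\to\infty$ in probability.

If $Y^{(1)}(u-1)>(H+2)D$, then $u>H$ and the leading reservoir is non-empty throughout $[u-H,u]$. By Proposition 1(a), $Y^{(2)}$ satisfies (7) at $u$.

Let $s_n\le n$ be the last time at which $Y^{(1)}\le(H+2)D$. Since $Y^{(1)}$ rises by at most $D$ per slot, $n-s_n\to\infty$ in probability. Apply (8) from time $s_n+1$, when $Y^{(2)}\le(H+3)D$. By the ergodic theorem applied backwards from $n$, the second term in (8) is negative with probability tending to one. Therefore

$$\limsup_n\Pr[\text{at least two reservoirs are non-empty at }n]\le Dm^{-10}.$$

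Translations of the stage indices are symmetries of the network. Each reservoir is thus the only non-empty one with probability at most $1/K$, and

$$q_{R_k}\le1/K+Dm^{-10}\le2/K.$$

Allowing for the rounding of $K$ proves Theorem 2. ∎

*Corollary 2.* By Corollary 1, an unstable network with at most $N$ nodes has $N(\max_iq_i)^2\ge1/(512\cdot513)$. For the upper bound, apply Theorem 2 with $K=m=\lfloor\sqrt{N/C}\rfloor$. Finally, taking $K=\lceil(\ln m)^2\rceil$ gives

$$\sum_iq_i^p\le4^pK^{1-p}+CKm^{1-p}\longrightarrow0.\qquad∎$$
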